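# Perplexity as the Step Complexity of Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model (MDM) draws the tokens of each step independently. We determine, to leading order, how far this limits few-step generation when the denoiser may be any function of the masked sequence, as in distillation. To a loss curve $h$, which bounds the cross-entropy at each mask level, we attach an explicit energy $\Lambda(h)$. It lies within a factor $e$ of the mean perplexity $\int_0^1e^{h}$. For length $n$ and perplexity between $\log^4n$ and $n^{o(1)}$, the worst-case number of steps is $(1+o(1))\Lambda(h)$. The ordinary random-order sampler, with a suitable denoiser, attains this for every distribution with loss curve $h$. The matching lower bound also covers learned planners and confidence-based decoding. The optimal mask schedule is asymptotically unique, convex, and given by a formula in $h$.

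## 1 Introduction

MDMs [2, 3] are attractive because one network call can write many tokens. Those tokens are drawn independently, so taking fewer steps risks losing the dependence between them. This leads to two basic questions. How many steps does a task need? Which mask schedule should they follow?

Chen et al. [1] approached the second question through energy minimization. They showed that $\sin^2(\frac\pi2\gamma_t)$ minimizes a kinetic energy with weight $\gamma_t$. This minimizer does not involve the data, and every schedule is optimal for some weight, so they left the relation between tasks and schedules open.

Later work found data-dependent schedules for the denoiser that returns the true conditional marginals [4, 5, 6]. That denoiser can need a linear number of steps even on a hidden Markov source [7]. Few-step models are therefore often distilled, which changes the denoiser. Factorization is thought to remain an obstacle after distillation [8], but to our knowledge its cost in steps has not been determined.

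We answer both questions, in the worst case over tasks with a given loss curve. The answer comes from comparing two entropies. A factorized step can respect dependence by being deterministic, and the only fresh randomness is then the choice of positions to unmask. In $N$ steps these choices carry at most $n\log N$ nats. Data of perplexity $P$ carries $n\log P$ nats. This suggests $N\approx P$, and making the same comparison at every mask level suggests a schedule. We prove both suggestions correct.

Our results are as follows.

- **Achievability.** Every distribution with loss curve $h$ is generated in about $\Lambda(h)$ steps by the usual sampler, without remasking, extra noise inputs or extra tokens (Theorem 3.3).
- **Converse.** Some distribution with the same loss curve forces every factorized sampler to use $(1-o(1))\Lambda(h)$ steps. Every sampler that attains this bound follows the same schedule asymptotically (Theorem 3.4).
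- **Bounded vocabularies.** For a fixed vocabulary, the usual sampler needs $(1+o(1))\log n/\log\log n$ steps in the worst case to reach vanishing error (Theorem 3.7).

## 2 Background

### 2.1 Masked Diffusion Models

Let $\mu$ be a distribution on $[q]^n$, with $n,q\ge2$. Logarithms are natural, and TV denotes total variation distance.

A *state* $z=x_S$ assigns tokens to a set $S\subseteq[n]$ and masks the other positions. We write $|z|=|S|$ and $\mu(z)=\Pr_{X\sim\mu}(X_S=z)$. A *denoiser* $p$ gives a distribution $p_i(\cdot\mid z)$ on $[q]$ for each state $z$ and each masked position $i$.

A *schedule* is a sequence of integers $0=k_0<\dots<k_N=n$. Put $\Delta_t=k_t-k_{t-1}$, $\alpha_t=k_t/n$ and $\delta_t=\Delta_t/n$.

**Definition 2.1 (Scheduled sampler).** Start with all positions masked. At step $t$, in state $z$, choose $\Delta_t$ masked positions uniformly at random and fill each chosen position $i$ independently from $p_i(\cdot\mid z)$.

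This is the sampler studied in [4, 5], but with an arbitrary denoiser. The denoiser sees neither the earlier states nor the positions about to be chosen. The *error* of a sampler is the TV distance between its output law and $\mu$.

### 2.2 Factorized Samplers

Our main converse applies to a much larger class. A *product law* at $z$ is a distribution on extensions of $z$ under which each masked position independently stays masked or receives a token.

**Definition 2.2 (Factorized sampler).** An $N$-step factorized sampler is a random sequence of states $z_0,\dots,z_N$, each extending the last, with $z_0$ fully masked and $z_N$ complete. Given any history, the law of the next state must be pointwise at most a sum of $L$ product laws, where $L\le\exp(n^{1/3})$. These product laws may depend arbitrarily on the history.

The counts $k_t=|z_t|$ may now be random, and a step may write nothing. The class contains the following samplers.

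- Tau-leaping with state-dependent and token-dependent rates, and any deterministic rule for choosing positions. Here $L=1$.
- Scheduled samplers, with $L=n+1$. Their step is a product law with reveal probability $\Delta_t/(n-k_{t-1})$, conditioned on its most likely count.
- Drawing a candidate at every masked position and keeping the most confident ones, with ties broken in a fixed order. The outcome agrees with that of one of $nq$ fixed thresholds, so $L=nq$.
- Steps that are mixtures of at most $L$ product laws, a finite version of the model in [9].

### 2.3 Loss Curves

The training loss of a denoiser on the input $x_S$ is
$$\ell_p(x,S)=\frac1{n-|S|}\sum_{i\notin S}-\log p_i(x_i\mid x_S).$$
Let $\Pi_k$ be the first $k$ positions of a uniformly random order, independent of $X\sim\mu$.

**Definition 2.3 (Loss curve).** Let $h:[0,1]\to[0,\log(nq)]$ be nonincreasing, and let $r\ge1$. We say that $\mu$ has loss curve $(h,\varepsilon,r)$ if some denoiser $p$ satisfies, with probability at least $1-\varepsilon$,
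$$\ell_p(X,\Pi_k)\le h(k/n)\qquad\text{for all }k\le n-r.$$

Any trained model can serve as $p$. Every $\mu$ has loss curve $(\log q,0,1)$. The mean of $\ell_p(X,\Pi_k)$, averaged over $k$, is the usual negative ELBO per token. We use a high-probability bound because a mean can hide a small high-entropy component.

## 3 Main Results

### 3.1 The Step Energy and Its Minimizer

Define
$$\varphi(x)=x\log(1/x),\qquad \psi(\alpha)=\varphi(1-\alpha),\qquad F(\alpha)=\int_0^\alpha h.$$
Describe a schedule by the function $v$ that equals $\log(1/\delta_t)$ on $(\alpha_{t-1},\alpha_t]$. The number of nonempty steps is then the *step energy*
$$\mathcal E(v)=\int_0^1e^{v(\alpha)}\,d\alpha .$$

When a fraction $\alpha=\alpha_t$ has been revealed, the history of the masks has entropy about $n(\int_0^\alpha v+\psi(\alpha))$. The visible tokens can carry about $nF(\alpha)$ nats. This motivates the constraint
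$$\int_0^\alpha v+\psi(\alpha)\ \ge\ F(\alpha)\qquad(0\le\alpha\le1).\tag{1}$$

**Definition 3.1 (Optimal schedule).** Let $U$ be the least concave majorant of $F-\psi$ on $[0,1]$. Let $u$ be its right derivative, with $u(1)=u(1^-)$. Define $\Lambda(h)$ and $\alpha^\star:[0,1]\to[0,1]$ by
$$\Lambda(h)=\int_0^1e^{u},\qquad \int_0^{\alpha^\star(\tau)}e^{u}=\tau\,\Lambda(h).$$

The function $u$ satisfies (1). Since $u$ is nonincreasing, $\alpha^\star$ is convex. The next lemma shows that $u$ is the unique minimizer of $\mathcal E$ under (1).

**Lemma 3.2 (Step energy minimization).** Suppose a bounded function $v$ satisfies (1) with $F$ replaced by $F-\kappa$, where $\kappa\ge0$. Then
$$\mathcal E(v)\ge\Lambda(h)-\kappa e^{h(0)}+\int_0^1\big(e^{v/2}-e^{u/2}\big)^2 .$$
Moreover,
$$\max\Big\{e^{\int_0^1h},\ \frac1e\int_0^1e^h\Big\}\le\Lambda(h)\le\int_0^1e^h.$$

The proof is in Appendix A.1.

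### 3.2 Scheduled Samplers Attain the Minimum Energy

**Theorem 3.3 (Achievability).** Let $\eta\in(0,1]$, $B=\log(nq)$ and $m=\lceil4B^3/\eta^2\rceil$. Suppose $e^{h(0)}\le n/(e^4m)$. There is a schedule, depending only on $(n,q,h,r,\eta)$, with
$$N\le e^{6\eta}\Lambda(h)+r+O(B^4/\eta^3)$$
steps and the following property. For every $\mu$ with loss curve $(h,\varepsilon,r)$, some denoiser gives the scheduled sampler error at most $\varepsilon+2/\sqrt n$, and every output lies in the support of $\mu$.

Without the assumption on $h(0)$, the same holds with $O(m\Lambda(h))$ additional steps. All implied constants are absolute.

The denoiser is simple to describe. For each state $z$ at which several tokens will be written, draw one completion from $\mu(\cdot\mid z)$ and fix it permanently. At $z$, always predict that completion.

These predictions never conflict, but it is not evident that the output law is right. The masks decide which conditional distribution is needed, and they must also supply the randomness for sampling it. The denoiser also forgets the order in which positions were revealed. Appendix B.1 handles both issues with a second-moment argument, using $F-U$ as a potential.

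### 3.3 No Factorized Sampler Does Better

We let the perplexity grow while the shape of the loss curve stays fixed. For a nonincreasing $g:[0,1]\to\mathbb R$, put
$$h=\log P+g,\qquad P=P_n\to\infty,\qquad P=n^{o(1)}.\tag{2}$$
Then $\Lambda(h)/P$ and $\alpha^\star$ depend only on $g$.

**Theorem 3.4 (Converse and uniqueness).** Under (2), for all large $n$ there is a distribution $\mu_n$ on $[q]^n$, with $q\le e^{h(0)}$ and loss curve $(h,1/n,1)$, such that every sequence of $N$-step factorized samplers satisfies the following.

1. If $N\le(1-\eta)\Lambda(h)$ for a fixed $\eta>0$, then the error tends to $1$.
2. If $N\le(1+o(1))\Lambda(h)$ and the error tends to $0$, then
$$\max_t\big|k_t/n-\alpha^\star(t/N)\big|\to0\quad\text{in probability}.$$

The proof is in Appendix B.2. Its main ingredient is a constraint that removes almost no entropy from the data, yet forces every valid factorized step to be nearly deterministic apart from its choice of positions.

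Letting $\eta\to0$ slowly in Theorem 3.3 and applying Theorem 3.4 gives the central result.

**Corollary 3.5 (Step complexity).** Assume (2) and $P/\log^4n\to\infty$, and fix $\varepsilon\in(0,1)$. Let $N^\star$ be the least $N$ such that every distribution with $q\le n$ and loss curve $(h,1/n,1)$ has an $N$-step factorized sampler with error at most $\varepsilon$. Then
$$N^\star=(1+o(1))\,\Lambda(h).$$
The same holds if only scheduled samplers are allowed.

Thus, in the worst case, planning gains nothing at leading order over a random order with the right schedule. Up to a constant factor, the lower bound persists at polynomial perplexity for an explicit task.

**Proposition 3.6 (Shuffles).** Let $q$ divide $n$, with $q\le\sqrt n/\log^2n$. Let $\mu$ be uniform on concatenations of $n/q$ permutations of $[q]$. Every factorized sampler with $L=n^{O(1)}$ and $N\le q/3$ has error $1-o(1)$.

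Here $h\equiv\log q$ is a loss curve and $\Lambda(h)=q$. The proof is in Appendix B.3.

### 3.4 Bounded Vocabularies

Theorem 3.3 needs an additive term that grows with $n$, because the first masks carry little entropy. For a fixed vocabulary we determine this cost.

**Theorem 3.7 (Fixed vocabulary).** Fix $q\ge2$ and let $n\to\infty$.

1. There is a schedule with at most $(1+o(1))\log n/\log\log n$ steps under which every $\mu$ on $[q]^n$ has a denoiser with error at most $1/\sqrt n$.
2. There is a $\mu$ for which every $N$-step scheduled sampler has error at least
$$1-(1+o(1))\frac{N\log\log n}{\log n}-o(1).$$

The proof is in Appendix B.4.

## 4 Examples

The optimal schedule has two regimes. Where $U>F-\psi$, the function $U$ is affine and the schedule is linear. On an interval where $U=F-\psi$, the step size is
$$e^{-u(\alpha)}=(1-\alpha)\,e^{1-h(\alpha)}.\tag{3}$$
On such an interval, each step reveals a fraction of the masked positions equal to $e$ divided by the current perplexity.

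**Flat loss.** If $h\equiv\log P$, then $U(\alpha)=\alpha\log P$. Hence $\Lambda=P$ and the linear schedule is optimal.

**Falling loss.** Let $h(\alpha)=\log P-c\alpha$ with $c\ge0$.

- If $c\le2$, then $F-\psi$ lies below its chord, because $\psi(\alpha)\ge\alpha(1-\alpha)$. The linear schedule remains optimal, and $\Lambda=Pe^{-c/2}$.
- If $c>2$, then $F-\psi$ is concave up to $1-1/c$ and convex afterwards. Its tangent at $1-2/c$ passes through $(1,F(1))$. The schedule therefore accelerates according to (3) until $\alpha=1-2/c$, and is linear from there on.

Chen et al. [1] observed that some tasks favor convex interpolation schedules, while on others the linear mask schedule does as well. Our formula also produces two kinds of behavior. Their experiments keep a pretrained denoiser fixed, however, so our theorems do not directly explain them.

## 5 Related Work

**Schedules for the exact denoiser.** Chen, Cong and Li [4] and Lavenant and Zanella [5] express the order-averaged KL error through an information curve. Wainwright [6] builds certified schedules from related quantities. Their curve is closely related to $h$, but their error is governed by its increments, whereas ours is governed by $e^h$. Anari et al. [10] allow many oracle queries per round and obtain $\widetilde O(\sqrt n)$ rounds.

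**Lower bounds and random orders.** Kang et al. [11] use shuffling as a hard task for parallel decoding. Wen et al. [12] prove sharp forward-KL lower bounds for deterministic unmasking rules, including rules with learned predictors. Their examples include permutations and balanced strings, from which our hard constraint is adapted. Li, Jin and Wei [13] and Wu [14] show, on particular targets and with exact marginals, that mixing over orders can beat every deterministic rule. Our upper bounds hold for all targets, and our converse allows random orders and arbitrary denoisers together.

**Distillation.** Few-step methods add randomness through mixtures [9], enlarged mask states [8], or a noise input [15]. The idea of driving a factorized generator with shared noise comes from this literature. Hoogeboom et al. [15] report that the noise input matters much more at 4 steps than at 64. Corollary 3.5 locates the worst-case number of steps at which the masks alone suffice.

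**Techniques.** The upper bound is a multistage form of soft covering [16, 17], analyzed by the two-path second moment used for directed polymers [18]. The nested random code in the converse follows superposition coding [19].

## 6 Conclusion

For a given loss curve, the worst-case number of steps of an MDM is, to leading order, the minimum of an explicit energy. Up to a factor $e$, this minimum is the mean perplexity. Its minimizer is the asymptotically unique optimal mask schedule.

**Limitation.** We count denoiser calls and do not charge for computation inside the denoiser. Our denoiser contains a full conditional sampler. The results therefore describe what distillation can reach, and do not show that training finds it. The converse is a worst-case statement, and particular distributions can be much easier. The upper bounds use fixed reveal counts, and their lower-order terms are too large to give numerical guarantees at current sequence lengths.

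## References

1. S. Chen, S. Nie, J. Sun, Z. Feng, Z. Li, J.-R. Wen, C. Li. Masked diffusion models as energy minimization. NeurIPS 2025. arXiv:2509.13866.
2. J. Austin et al. Structured denoising diffusion models in discrete state-spaces. NeurIPS 2021.
3. S. Nie et al. Large language diffusion models. arXiv:2502.09992.
4. S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. COLT 2026. arXiv:2511.04647.
5. H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.
6. M. J. Wainwright. The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520.
7. G. Feng et al. Theoretical benefit and limitation of diffusion language model. arXiv:2502.09622.
8. J. Yoo, W. Kim, C. Lee, S. Hong. Infinite mask diffusion for few-step distillation. arXiv:2605.10518.
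9. S. Hayakawa et al. Distillation of discrete diffusion through dimensional correlations. ICML 2025.
10. N. Anari et al. Parallel sampling via autospeculation. STOC 2026. arXiv:2511.07869.
11. W. Kang et al. ParallelBench: Understanding the trade-offs of parallel decoding in diffusion LLMs. arXiv:2510.04767.
12. C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505.
13. D. Li, B. Jin, X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335.
14. T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924.
15. E. Hoogeboom, D. Ruhe, J. Heek, T. Mensink, T. Salimans. Beyond single tokens: Distilling discrete diffusion models via discrete MMD. arXiv:2603.20155.
16. A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
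17. T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
18. E. Bolthausen. A note on the diffusion of directed polymers in a random environment. Comm. Math. Phys., 1989.
19. T. Cover. Broadcast channels. IEEE Trans. Inf. Theory, 1972.
20. D. Dubhashi, D. Ranjan. Balls and bins: A study in negative dependence. Random Structures & Algorithms, 1998.

## Appendix A. Proof of Auxiliary Lemmas

We use two standard bounds. By *Chernoff's bound*, a sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$. By the method of types, for nonnegative integers $n\gamma_0,\dots,n\gamma_j$ with sum $n$,
$$(n+1)^{-j}e^{n\sum_i\varphi(\gamma_i)}\le\binom{n}{n\gamma_0,\dots,n\gamma_j}\le e^{n\sum_i\varphi(\gamma_i)}.\tag{4}$$

### A.1 The Concave Majorant and Proof of Lemma 3.2

**Lemma A.1.** We have $h(1)\le u\le h(0)$. The function $D=F-U$ is concave, satisfies $0\le D\le\psi$, and has slope at most $1$.

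*Proof.* Since $F$ is concave, $F-\psi\le U\le F$. Equality holds at $0$ and $1$, and comparing slopes there gives the bounds on $u$.

At an interior point where $D=\psi$, the tangent to the concave function $\psi$ lies above $D$. Near any other interior point, $U$ is affine and so $D$ is concave. Thus, near every interior point, $D$ lies below a line that touches it at that point. If $D$ dipped below one of its chords, no such line could exist at the leftmost minimizer of $D$ minus the chord. Hence $D$ is concave.

Finally, $D(0)=0$ and $D(\alpha)\le\psi(\alpha)\le\alpha$, so its slope is at most $1$. ∎

*Proof of Lemma 3.2.* For Lipschitz $A$ with $A(0)=0$, integration by parts gives
$$\int_0^1e^uA'=e^{u(1)}A(1)+\int_{(0,1)}A\,d(-e^u)=:\int A\,d\sigma .$$
The measure $\sigma$ is positive and has mass $e^{u(0)}\le e^{h(0)}$. It is carried by $\{U=F-\psi\}$, since $u$ is locally constant elsewhere.

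Take $A(\alpha)=\int_0^\alpha v-U(\alpha)$. On that set $A\ge-\kappa$, so $\int e^u(v-u)\ge-\kappa e^{h(0)}$. The inequality $e^x\ge1+x+(e^{x/2}-1)^2$ gives
$$e^v\ge e^u+e^u(v-u)+(e^{v/2}-e^{u/2})^2.$$
Integrating proves the first claim.

Taking $v=h$ and $\kappa=0$ gives $\Lambda\le\int e^h$. Since $D'\le1$, we have $u\ge h-1$ almost everywhere, so $\Lambda\ge e^{-1}\int e^h$. Since $\int u=\int h$, Jensen's inequality gives $\Lambda\ge e^{\int h}$. ∎

### A.2 Freezing a Conditional Sampler

Fix a schedule. Call a time $s$ *frozen* if $\Delta_{s+1}\ge2$. Let $S=(S_0,\dots,S_N)$ be the random chain of revealed sets, so that $S_s=\Pi_{k_s}$. For $x$ in the support of $\mu$, put
$$\iota_s(x,S)=-\log\mu(x_{S_{s+1}}\mid x_{S_s}).$$
For a set $J$ of frozen times, the points $\alpha_s$ with $s\in J$ cut $[0,1]$ into $|J|+1$ intervals. We call their lengths the *gaps* of $J$.

**Lemma A.2.** Suppose that numbers $b_s$ satisfy, for every nonempty set $J$ of frozen times,
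$$\sum_{s\in J}\big(b_s+3\log(n+1)\big)\le n\sum_{\text{gaps }\gamma\text{ of }J}\varphi(\gamma).\tag{5}$$
Then some denoiser has all outputs in the support of $\mu$ and error at most
$$\Pr\big(\iota_s(X,S)>b_s\text{ for some frozen }s\big)+\frac1{2\sqrt n},$$
where $X\sim\mu$ is independent of $S$. If $b_s=\Delta_{s+1}\log q$ for all $s$, the first term can be omitted.

*Proof.* **The denoiser.** Consider a state $z$ with $|z|=k_s$ and $\mu(z)>0$. If $s$ is not frozen, use the true conditional marginals. If $s$ is frozen, draw $Y^z\sim\mu(\cdot\mid z)$, independently for different $z$, and let $p_i(\cdot\mid z)$ be the point mass at $Y^z_i$. Every state reached then has positive probability under $\mu$.

The output law is $Q(x)=\mathbb E_SW(x,S)$, where
$$W=\prod_sW_s,\qquad W_s(x,S)=\prod_{i\in S_{s+1}\setminus S_s}p_i(x_i\mid x_{S_s}).$$
Factors with different $s$ depend on disjoint families of the $Y^z$, and $\mathbb E_YW_s=e^{-\iota_s}$. Hence $\mathbb E_YW(x,S)=\mu(x)$.

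**Two chains.** For chains $S,S'$, let $J$ be the set of frozen times with $S_s=S'_s$. For $s\notin J$, the factors $W_s(x,S)$ and $W_s(x,S')$ are independent. For $s\in J$, bound the first of them by $1$. Thus $W(x,S)$ and $W(x,S')$ have covariance zero if $J=\emptyset$, and otherwise have covariance at most
$$\mu(x)^2\exp\sum_{s\in J}\iota_s(x,S).$$
Given $S$, an independent chain $S'$ agrees with it on a prescribed $J$ with probability $1/M(J)$. Here $M(J)$ is the multinomial coefficient in (4) for the gaps of $J$.

**Truncation.** Let $G$ be any set of pairs $(x,S)$, and put $Q_G(x)=\mathbb E_S[\mathbf 1_GW]$. Then
$$\operatorname{Var}_YQ_G(x)\le\mu(x)^2\sum_{J\ne\emptyset}\frac{\mathbb E_S[\mathbf 1_G\exp\sum_{s\in J}\iota_s]}{M(J)}.$$
The nonnegative remainder $Q-Q_G$ has expected total mass $\Pr((X,S)\notin G)$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E_Y\mathrm{TV}(Q,\mu)\le\Pr((X,S)\notin G)+\frac12\Big(\sum_{J\ne\emptyset}\frac{\mathbb E_{X,S}[\mathbf 1_G\exp\sum_{s\in J}\iota_s]}{M(J)}\Big)^{1/2}.$$

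Take $G=\{\iota_s\le b_s\text{ for all frozen }s\}$. Each numerator is then at most $\exp\sum_{s\in J}b_s$. If $b_s=\Delta_{s+1}\log q$, we may instead let $G$ contain all pairs. The same bound follows by successive conditioning, because $\mathbb E[e^{\iota_s}\mid S,X_{S_s}]\le q^{\Delta_{s+1}}$.

By (4) and (5), the term for $J$ is at most $(n+1)^{-2|J|}$. The sum is therefore at most $(1+(n+1)^{-2})^n-1\le1/n$. Some realization of $Y$ does at least as well as the average. ∎

The proof uses only independence between different times and pairwise independence within one time. So if a circuit samples $\mu(\cdot\mid z)$ from $z$ and a uniform binary seed, the seed may be an affine hash of $z$, with one hash per step. The denoiser then has size polynomial in that of the circuit.

### A.3 Balanced Words Make Product Steps Rigid

Fix an integer $\lambda\ge1$. Cut $[n]$ into blocks of length $\lambda q$ and a shorter remainder. A word is *balanced* if each token occurs exactly $\lambda$ times in each full block. Since $(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$, a uniform word is balanced with probability at least
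$$(e\sqrt\lambda)^{-n/\lambda}.\tag{6}$$
A state is *viable* if it extends to a balanced word. A *literal* is a pair $(i,a)$ of a masked position and a token.

**Lemma A.3.** Let $q=n^{o(1)}$, $c=1/(8\lambda+8)$, and let $n$ be large. For every state $z$ and product law $\pi$ at $z$, there is a set $K$ of $n-|z|$ literals such that
$$\pi\big(\text{the new state is viable and more than }n^{1-c}\text{ literals outside }K\text{ are written}\big)\le e^{-\sqrt n}.$$

*Proof.* We may assume that $z$ is viable. Call a literal *heavy* if $\pi$ writes it with probability at least $\tau=n^{-2c}$.

Let $r(\beta,a)\in[0,\lambda]$ be the number of copies of $a$ still missing from block $\beta$. Call $\beta$ *overloaded* if, for some $a$, it has more than $r(\beta,a)$ heavy literals with token $a$. Such a block receives too many copies of $a$ with probability at least $\tau^{\lambda+1}$, independently of the other blocks. If at least $n^{3/4}$ blocks are overloaded, the new state is viable with probability at most
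$$\exp(-n^{3/4}\tau^{\lambda+1})=e^{-\sqrt n},$$
and any $K$ works.

Suppose now that fewer blocks are overloaded. A block that is not overloaded has at most $\sum_ar(\beta,a)$ heavy literals, which is its number of masked positions. So there are at most $n-|z|+\lambda q^2(n^{3/4}+1)$ heavy literals in all. Let $K$ contain as many of them as possible.

By Chernoff's bound, at most $6nq\tau$ non-heavy literals are written, except with probability $2^{-6nq\tau}\le e^{-\sqrt n}$. Finally, $\lambda q^2(n^{3/4}+1)+6nq\tau\le n^{1-c}$ for large $n$. ∎

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 3.3

**The schedule.** Split $\{0,\dots,n\}$ into maximal intervals on which both $\lfloor h(k/n)/\eta\rfloor$ and $\lfloor u(k/n)/\eta\rfloor$ are constant. Call these *stretches*. There are at most $2B/\eta+1$ of them.

At count $k$, with $\alpha=k/n$, define
$$A_1=ne^{-u(\alpha)-4\eta},\qquad A_2=\frac{\eta\,n\alpha(1-\alpha)}{3B},$$
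and let $A_3$ be the distance from $k$ to the last element of its stretch. Reveal $\Delta=\lfloor\min_iA_i\rfloor$ tokens if this number is at least $m$ and $k\le n-r$. Otherwise reveal one token.

**The number of steps.** Write $\delta=\Delta/n$. Classify the steps of size at least $m$ by the index attaining the minimum.

- If it is $A_1$, then $\Delta\ge e^{-\eta}A_1$, so $\int_\alpha^{\alpha+\delta}e^u\ge\delta e^{u(\alpha)-\eta}\ge e^{-6\eta}$. There are at most $e^{6\eta}\Lambda$ such steps.
- If it is $A_2$, then $\log\frac{\alpha}{1-\alpha}$ grows by at least $\frac{\delta}{2\alpha(1-\alpha)}\ge\frac{\eta}{12B}$ and stays in $[-B,B]$. There are $O(B^2/\eta)$ such steps.
- If it is $A_3$, the step reaches the end of its stretch. This happens at most once per stretch.

A single-token step has $k>n-r$ or some $A_i<m$. The first case occurs at most $r$ times. The case $A_2<m$ forces $\min(k,n-k)<6Bm/\eta$. The case $A_3<m$ occurs at most $m$ times per stretch. Together these contribute $r+O(B^4/\eta^3)$ steps.

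The case $A_1<m$ forces $e^{u(\alpha)}>n/(e^4m)$, which the assumption on $h(0)$ excludes. Without that assumption, it forces $k\le e^4m\Lambda$, because $\Lambda\ge\alpha e^{u(\alpha)}$. Both bounds on $N$ follow.

**The information in one step.** For frozen $s$, write $\Delta=\Delta_{s+1}\ge m$ and $T=S_{s+1}\setminus S_s$, and set
$$b_s=\Delta\,(h(\alpha_s)+\eta).$$
Mix the denoiser of Definition 2.3 with weight $1/n$ of the uniform distribution, and call the result $p'$. Its token losses lie in $[0,B]$ and exceed the original ones by at most $2/n$. Put
$$Z=\sum_{i\in T}-\log p_i'(X_i\mid X_{S_s}).$$

Given $S$ and $X_{S_s}$, the values $x_T$ whose conditional probability is below $n^{-2}\prod_{i\in T}p'_i(x_i\mid X_{S_s})$ have total probability at most $n^{-2}$. So $\iota_s\le Z+2\log n$ except with probability $n^{-2}$.

Given $X$ and $S_s$, the set $T$ is a uniform $\Delta$-subset of the masked positions. Hoeffding's inequality for sampling without replacement gives $Z\le\Delta(\ell_{p'}(X,S_s)+\eta/2)$, except with probability $\exp(-\Delta\eta^2/(2B^2))\le n^{-2}$.

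Since $2+2\log n\le\eta\Delta/2$, a union bound gives
$$\Pr(\iota_s>b_s\text{ for some frozen }s)\le\varepsilon+2/n.\tag{7}$$

**The gap condition.** Let $V=(1-\eta)D$. Fix a frozen $s$, and write $\alpha=\alpha_s$ and $\delta=\delta_{s+1}$. We claim that
$$\varphi(\gamma)+V(\alpha+\gamma)-V(\alpha)\ge\delta\,(h(\alpha)+2\eta)\qquad(\delta\le\gamma\le1-\alpha).\tag{8}$$
By Lemma A.1, the left side is concave in $\gamma$. It suffices to check the two endpoints.

At $\gamma=\delta$, the step stays within one stretch, so
$$D(\alpha+\delta)-D(\alpha)\ge\delta\,(h(\alpha)-\eta-u(\alpha)).$$
This increment is also at most $\delta$. Hence $V(\alpha+\delta)-V(\alpha)\ge\delta(h(\alpha)-u(\alpha)-2\eta)$. Since $\Delta\le A_1$, we have $\varphi(\delta)\ge\delta(u(\alpha)+4\eta)$. Adding the two bounds gives (8).

At $\gamma=1-\alpha$, we use $V(1)=0$, $D\le\psi$ and $\Delta\le A_2$. The left side is
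$$\psi(\alpha)-V(\alpha)\ge\eta\psi(\alpha)\ge\eta\alpha(1-\alpha)\ge3B\delta\ge\delta(h(\alpha)+2\eta).$$
This proves (8).

Since $\eta\Delta\ge3\log(n+1)$, the right side of (8) is at least $(b_s+3\log(n+1))/n$. For a nonempty set $J$ of frozen times, sum (8) over $s\in J$, taking $\gamma$ to be the gap that starts at $\alpha_s$. The increments of $V$ telescope to $-V(\alpha_{\min J})\le0$, and (5) follows.

Lemma A.2 and (7) now bound the error by $\varepsilon+2/n+1/(2\sqrt n)\le\varepsilon+2/\sqrt n$. ∎

### B.2 Proof of Theorem 3.4

Fix $\theta\in(0,1)$ and take $n$ large in terms of $\theta$. The constants $C,C_1$ depend only on $g$.

We construct $\mu$ with loss curve $(h,1/n,1)$ and the following property. For every factorized sampler with $N\le2\Lambda$ steps and error $\epsilon$, with probability at least $1-\epsilon-\theta$ the function $v$ of its counts satisfies
$$N\ge\mathcal E(v)\ge(1-C\theta)\Lambda+\int_0^1(e^{v/2}-e^{u/2})^2.\tag{9}$$

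**Step 1: rounding the loss curve.** Let $d=\lceil(g(0)-g(1))/\theta\rceil$. Define
$$q_j=\lfloor e^{h(0)-(j+1)\theta}\rfloor\quad(0\le j\le d),\qquad q=q_0,$$
$$a_0=0,\qquad a_j=\sup\{\alpha\in[0,1]:g(\alpha)\ge g(0)-j\theta\}\quad(1\le j\le d+1).$$
Then $a_{d+1}=1$. On $[a_j,a_{j+1})$ we have $\log q_j\le h$, and in its interior we have $h\le\log q_j+2\theta$.

For $1\le j\le d$, put $\rho_j=\log(q_{j-1}/q_j)\in[\theta/2,2\theta]$. Integrating the step function with values $\log q_j$ gives
$$\alpha\log q_d+\sum_{j=1}^d\rho_j\min(\alpha,a_j)\ge F(\alpha)-2\theta.\tag{10}$$

**Step 2: a random tree of boxes.** A *box* is a product of $n$ subsets of $[q]$, called its sides. The root is $[q]^n$. For $1\le j\le d$, each box at depth $j-1$ has
$$M_j=\lceil\exp(n\rho_j(a_j-\theta))\rceil$$
children. Each side of each child is an independent uniform $q_j$-subset of the corresponding side of its parent. Let $\nu$ be the law of $X$ obtained by following a uniform path to a leaf and taking a uniform point in that leaf.

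Call a box *compatible* with $z$ if it contains an extension of $z$. If $|z|=\alpha n$, each child of a compatible box at depth $j-1$ is compatible independently with probability $e^{-n\rho_j\alpha}$. By Chernoff's bound, except with probability $2^{-n^2}$, the fraction of compatible children is at most
$$n^2\max\{1/M_j,\ e^{-n\rho_j\alpha}\}\le n^2\exp\big(-n\rho_j(\min(\alpha,a_j)-\theta)\big).$$

There are at most $(d+1)2^dq^n$ boxes and $(q+1)^n$ states. So the event $\mathcal B$ that this bound fails somewhere has probability at most $e^{-n}$. Outside $\mathcal B$, multiply the bounds over all levels, include the factor $q_d^{-|z|}$ for the point in the leaf, and use (10) and $\sum_j\rho_j\le C$. This gives
$$\nu(z)\le\exp(-nF(|z|/n)+C\theta n)\qquad\text{for every }z.\tag{11}$$

**Step 3: a denoiser with small loss.** Given $z$ with $|z|/n\in[a_j,a_{j+1})$, descend $j$ levels from the root, always taking the first compatible child. Predict uniformly on the sides of the box reached. If the descent fails, predict arbitrarily.

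Say that *confusion* occurs if, for some $1\le j\le d$, a sibling of the depth-$j$ box on the sampled path is compatible with the restriction of $X$ to $\Pi_{\lceil a_jn\rceil}$. Without confusion, the descent follows the sampled path for every $k<n$. The loss at count $k$ is then $\log q_j\le h(k/n)$.

Given its parent, a sibling is independent of $X$. So the probability $\xi$ of confusion given the tree satisfies
$$\mathbb E\xi\le\sum_j(M_j-1)e^{-n\rho_ja_j}\le d\,e^{-n\theta^2/2}.$$

**Step 4: balancing.** Choose $\lambda=\lambda(\theta)$ so that (6) is at least $e^{-n\theta^2/4}$. Averaged over the tree, $X$ is uniform on $[q]^n$. Therefore some tree satisfies
$$\nu(\text{balanced})-n\xi-\mathbf 1_{\mathcal B}\ \ge\ e^{-n\theta^2/4}-nd\,e^{-n\theta^2/2}-e^{-n}\ \ge\ \tfrac12e^{-n\theta^2/4}.$$
Fix such a tree. It lies outside $\mathcal B$, since the left side is positive.

Let $\mu$ be $\nu$ conditioned on being balanced. Under this conditioning, confusion has probability at most $\xi/\nu(\text{balanced})\le1/n$. Hence $\mu$ has loss curve $(h,1/n,1)$. By (11),
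$$\mu(z)\le\exp(-nF(|z|/n)+C_1\theta n)\qquad\text{for every }z.\tag{12}$$

**Step 5: counting runs.** Take a factorized sampler with $N\le2\Lambda=n^{o(1)}$ steps. After each history, Lemma A.3 assigns a set $K$ to each of the $L$ dominating product laws. Call the next step *regular* if, for one of these sets, it writes at most $n^{1-c}$ literals outside $K$. The probability that the output is balanced and some step is irregular is at most $NLe^{-\sqrt n}=o(1)$.

A regular step of size $\Delta$ at count $k$ is obtained from a $\Delta$-subset of some $K$ by at most $n^{1-c}$ replacements. The number of such steps is therefore at most
$$L\binom{n-k}{\Delta}(n^2q)^{n^{1-c}}.\tag{13}$$
Fix a sequence of counts and put $H(\alpha)=\int_0^\alpha v$, so that $H(\alpha_b)=\sum_{t\le b}\varphi(\delta_t)$. By (13) and (4), the number of states reached after $b$ regular steps with these counts is at most
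$$\exp\big(n(H(\alpha_b)+\psi(\alpha_b))+o(n)\big).$$

Call the sequence of counts *deficient* if, for some $b$,
$$H(\alpha_b)+\psi(\alpha_b)<F(\alpha_b)-(C_1+1)\theta.$$
For each deficient sequence, fix such a $b$ and collect all complete words extending the states just counted. Let $E$ be the union of these collections. By (12),
$$\mu(E)\le(n+1)^Ne^{-\theta n+o(n)}=o(1).$$

Outside an event of probability $o(1)$, a run with deficient counts outputs a word that is in $E$ or is unbalanced. Those words have $\mu$-mass $o(1)$. Hence the counts are deficient with probability at most $\epsilon+o(1)$, uniformly over samplers.

**Step 6: from counts to energy.** Suppose the counts are not deficient, and let $\delta_*=\max_t\delta_t$. Taking $b=N$ gives
$$\log P-C\le\sum_t\varphi(\delta_t)\le\log2+(1-\delta_*)\log N.$$
Since $N\le CP$, this forces $\delta_*=O(1/\log P)=o(1)$.

On each step $H$ is affine, while $F-\psi$ is $\alpha\log P$ plus a fixed continuous function. Interpolating between the points $\alpha_b$ therefore gives
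$$H\ge F-\psi-(C_1+2)\theta\qquad\text{on all of }[0,1].$$
Lemma 3.2 and $e^{h(0)}\le C\Lambda$ now yield (9).

**Step 7: conclusion.** Let $\theta=\theta_n\to0$ slowly enough that the construction applies at each large $n$.

If $N\le(1-\eta)\Lambda$, then (9) is impossible for large $n$. Hence $\epsilon\ge1-\theta_n$, which proves part 1.

Under the hypotheses of part 2, (9) holds with probability tending to $1$. It gives $N=(1+o(1))\Lambda$, and shows that the number $N-\mathcal E(v)$ of empty steps is $o(\Lambda)$. By Cauchy–Schwarz it also gives $\int|e^v-e^u|=o(\Lambda)$.

The number of nonempty steps up to time $t$ is $\int_0^{\alpha_t}e^v$. So, uniformly in $t$,
$$\frac tN=\frac1\Lambda\int_0^{\alpha_t}e^u+o(1).$$
Since $e^u/\Lambda\ge e^{g(1)-g(0)}$, we conclude that $\alpha_t=\alpha^\star(t/N)+o(1)$. ∎

### B.3 Proof of Proposition 3.6

Here $\mu$ is uniform on the balanced words with $\lambda=1$. We first sharpen Lemma A.3 for this case.

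Fix a viable state $z$ and a product law at $z$. A *cell* is a block together with a token still missing from it. There are $n-|z|$ cells, and a viable step writes at most one literal of each cell and no other literals. Let $K$ contain the most probable literal of each cell. Let $o_c$ be the sum of the probabilities of the other literals of cell $c$, capped at $1$.

Sort the literals of $c$ by decreasing probability. Those of odd rank and those of even rank each have total probability at least $o_c/2$. They occupy distinct positions and so are written independently. Thus $c$ receives at least two literals with probability at least $(1-e^{-o_c/2})^2\ge o_c^2/7$.

The indicators of all literals are negatively associated, since they form independent families with at most one nonzero member each [20]. Consequently, an intersection of decreasing events on disjoint sets of literals has at most the product of their probabilities. Chernoff's bound also holds for increasing events on disjoint sets.

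Put $w=\sqrt n\log^{3/4}n$.

- If $\sum_co_c\ge w/6$, the step is viable with probability at most $\exp(-\sum_co_c^2/7)\le\exp(-w^2/(252n))$.
- Otherwise, $w$ or more cells receive a literal outside $K$ with probability at most $2^{-w}$.

So Lemma A.3 holds with $w$ in place of $n^{1-c}$ and with failure probability $n^{-\omega(1)}$.

Define regular steps as in Appendix B.2, using $w$. A balanced output with an irregular step has probability $o(1)$. Sum the products of the bounds (13) over all sequences of counts. By the multinomial theorem, regular runs have at most
$$N^n\big(L(n^2q)^w\big)^N\le(q/3)^ne^{o(n)}$$
outputs. By (6), $\mu$ is uniform on at least $(q/e)^n$ words. These outputs therefore have $\mu$-mass $o(1)$, and the error tends to $1$. ∎

### B.4 Proof of Theorem 3.7

**Part 1.** Let $d=\lfloor n/q^8\rfloor$, and define
$$w_0=13,\qquad w_{j+1}=\Big\lfloor\frac{w_j\log(n/w_j)}{4\log q}\Big\rfloor$$
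up to the first index $j_*$ with $w_{j_*}>d$. Each term is at least twice the previous one.

Take 13 single-token steps, followed by steps of sizes $w_1,\dots,w_{j_*-1}$. These reveal at most $2d$ tokens. Finish with $O_q(1)$ steps whose sizes lie in $[d/2,d]$.

While $\log(n/w_j)\ge\log n/(\log\log n)^2$, each iteration increases $\log w_j$ by at least $(1-o(1))\log\log n$. After that, doubling finishes in $O(\log n/(\log\log n)^2)$ iterations. This gives the stated number of steps.

Set $b_s=\Delta_{s+1}\log q$. Each gap has two endpoints. So (5) follows if every $s\in J$ borders a gap $\gamma$ with
$$n\varphi(\gamma)\ge2b_s+6\log(n+1).\tag{14}$$

Suppose $s$ is the $(j+1)$-st frozen time, where $0\le j<j_*$. Then $\Delta_{s+1}\le w_{j+1}$, and the gap ending at $\alpha_s$ lies in $[w_j/n,1/2]$. Hence $n\varphi(\gamma)\ge w_j\log(n/w_j)$. For large $n$, this is at least both $4b_s$ and $12\log(n+1)$, which gives (14).

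At any later frozen time, both adjacent gaps are at least $d/(2n)$, and one of them is at most $1/2$. For that gap, $n\varphi(\gamma)\ge\frac d2\log\frac{2n}d\ge4d\log q$, which again gives (14). Lemma A.2 completes the proof of part 1.

**Part 2.** Call two of the tokens $0$ and $1$. A *scale* is a power of two $m\in[\log^2n,n]$. For each scale, split $[n]$ into $m$ nearly equal blocks, and let $\mu_m$ be uniform on the binary words that are constant on each block. Let $\mu$ be the average of the $\mu_m$.

Fix a scheduled sampler and put $A=\log\log n$. Call $m$ *skipped* if, for some $s$,
$$k_sA\log n\le m\le k_{s+1}/A.$$
If $m$ is not skipped, the last $s$ satisfying the left inequality has $k_{s+1}/A<m<k_{s+1}A\log n$. So at most $(1+o(1))N\log_2\log n$ of the $(1-o(1))\log_2n$ scales are not skipped.

Let $m$ be skipped at time $s$. For each state $z$ with $k_s$ tokens, define $y(z)\in\{0,1\}^m$ as follows. On a fully masked block $\beta$, choose $y_\beta$ so that $p_i(1-y_\beta\mid z)$ averages at most $1/2$ over $i\in\beta$. On the other blocks put $y_\beta=0$.

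Let $E_m$ consist of the words in the support of $\mu_m$ that differ from every $y(z)$ on at least $m/4$ blocks. There are at most $(nq)^{k_s}=e^{o(m)}$ states $z$. Hoeffding's inequality therefore gives $\mu_m(E_m)\ge1-e^{-m/8+o(m)}$.

Since $k_s\le m/8$, reaching $E_m$ from $z$ requires at least $m/8$ fully masked blocks to receive no token other than $1-y_\beta$ in the next step. Replace this step by its dominating product law, at the cost of a factor $n+1$. Blocks have at least $n/(2m)$ positions, so each does this independently with probability at most
$$\exp(-\Delta_{s+1}/(4m))\le e^{-A/8}.$$
The sampler thus outputs a word of $E_m$ with probability at most $(n+1)2^me^{-Am/64}\le1/n$.

The union of the $E_m$ over skipped scales has probability $o(1)$ under the sampler. Under $\mu$, its probability is at least the fraction of skipped scales, minus $o(1)$. This proves part 2. ∎
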